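\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Direct Proof of PPAD-Hardness for Exact Equilibria of Bimatrix Games\\ with Altruism and Spite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of PPAD-Hardness under Altruism and Spite}
\institute{}
\maketitle

\begin{abstract}
An altruistic or spiteful player adds a multiple of her opponent's payoff to her own. Fasoulakis, Bakopoulos, Akasiadis and Chalkiadakis showed that computing an exact Nash equilibrium of a bimatrix game remains PPAD-complete for all rational multipliers $\lambda_R,\lambda_C\in(-1,1)$. Their proof rests on the theorem of Chen, Deng and Teng, which is the selfish case of the same statement. We give a short proof that assumes no hardness result. We write End-of-Line as three piecewise-linear equations, one vector and two scalar, and read a payoff matrix off these equations. No grid, discrete fixed point problem, averaging argument or polymatrix game is needed. The only result quoted is the classical membership of bimatrix games in PPAD. The proof covers all rational $\lambda_R,\lambda_C\in[-1,1]$ with $\lambda_R\lambda_C\neq1$.
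\end{abstract}

\section{Introduction}

Players often care about what their opponents earn. A simple model lets each player maximize her own payoff plus a multiple of the other's~\cite{MM08,PST17}. A positive multiplier expresses \emph{altruism}, and a negative one expresses \emph{spite}. It is natural to ask whether such preferences make equilibria easier to find.

Fasoulakis, Bakopoulos, Akasiadis and Chalkiadakis~\cite[Theorem~1]{FBAC25} showed that they do not: for multipliers in $(-1,1)$, computing an exact Nash equilibrium (NE) of a bimatrix game is PPAD-complete.\footnote{Payoffs and multipliers are rational throughout, so that games have finite descriptions. This is implicit in~\cite{FBAC25}, whose reduction computes with the multipliers.} Their proof cancels the multipliers by a linear substitution and then applies the theorem of Chen, Deng and Teng~\cite{CDT09}. That theorem is the case of zero multipliers, and it holds all of the difficulty. The proofs of it that we know, including the simpler ones offered by~\cite{Mehta14,DFHM22}, first lay out an exponentially large graph in a grid or a cube. They must then decode grid positions from real numbers, and correct for the places where decoding fails.

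In this paper we prove the hardness directly from the definition of PPAD. We keep the one-line substitution of~\cite{FBAC25} and replace everything that it rests on by two lemmas. The first, which is our contribution, gives three explicit equations whose solutions reveal an end of a line. Its proof is a check of signs. The second turns such equations into a game, and is a compact form of an argument of Mehta~\cite{Mehta14}. The proof applies to all multipliers in $[-1,1]$ whose product is not $1$. Like the theorem of~\cite{FBAC25}, it concerns exact equilibria; we do not reprove the inapproximability results of~\cite{CDT09,DFHM22}.

\section{Preliminaries}

\paragraph{Games and equilibria.}
In a bimatrix game $(R,C)$, Row and Column choose probability vectors $x$ and $y$, and receive $x^TRy$ and $x^TCy$. The \emph{regret} of a player is the most she can gain by changing her own strategy.

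\begin{definition}[Nash equilibria]
A profile $(x,y)$ is an $\varepsilon$-NE if both regrets are at most $\varepsilon$. It is an NE if both are zero, that is, if every pure strategy played with positive probability is a best response.
\end{definition}

\paragraph{Altruism and spite.}
As in~\cite{FBAC25}, a game with $R,C\in[0,1]^{n\times n}$ and two multipliers $\lambda_R,\lambda_C\in[-1,1]$ define the \emph{modified game}
\[
G'=(R+\lambda_RC,\;C+\lambda_CR).
\]

\paragraph{The class PPAD.}
By definition, PPAD consists of the total search problems that reduce in polynomial time to the following one~\cite{Pap94,DGP09}.

\begin{definition}[End-of-Line]
Given Boolean circuits $S,P:\{0,1\}^d\to\{0,1\}^d$ with $P(0)=0\neq S(0)$, find an \emph{end}: a string $w$ such that $P(S(w))\neq w$, or such that $S(P(w))\neq w$ and $w\neq0$.
\end{definition}

We quote one classical fact, which is not used for hardness: computing an exact NE of a bimatrix game with rational payoffs is in PPAD~\cite{Pap94}.

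\paragraph{Linear circuits.}
Write $t^+=\max\{t,0\}$, $t^-=(-t)^+$ and $[t]_\alpha^\beta=\min\{\beta,\max\{\alpha,t\}\}$. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the maximum norm.

A \emph{linear circuit} (cf.~\cite{EY10}) has real inputs $z_1,\dots,z_m$ and gates
\[
z_k=\ell_k(z_1,\dots,z_{k-1})^+\qquad(m<k\le M),
\]
where each $\ell_k$ is a rational affine function. Its outputs are rational affine functions of $z_1,\dots,z_M$. A signed intermediate value $t$ can be stored in two gates, $t^+$ and $t^-$. Since $\max\{s,t\}=s+(t-s)^+$, each sum, constant multiple, maximum, minimum or absolute value costs $O(1)$ gates. We extend $S$ and $P$ to maps $[0,1]^d\to[0,1]^d$ by reading AND, OR and NOT as $\min$, $\max$ and $1-t$.

A linear circuit cannot multiply two variables, so we use instead
\[
s\star t=\tfrac12\big(|s+t|-|s-t|\big)=\operatorname{sgn}(st)\min\{|s|,|t|\}.
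\]
This always has the same sign as $st$, where signs take values in $\{-1,0,1\}$. It equals $st$ when $s\in[0,1]$ and $t\in\{0,1\}$.

\section{End-of-Line as a system of equations}

Fix an instance $(S,P)$. The unknowns are two \emph{registers} $p,q\in[0,1]^d$ and a \emph{clock} $(a,b)\in[-2,2]^2$. Let $\delta(p)=\max_i\min\{p_i,1-p_i\}$ be the distance from $p$ to $\{0,1\}^d$. We round the registers to
\[
u=[3p-1]_0^1,\qquad v=[3q-1]_0^1.
\]
If $\delta(p)\le\frac13$, then $u$ is Boolean and $\|p-u\|=\delta(p)$; the same holds for $q$ and $v$. Put
\begin{gather*}
g=1-|a|-|b|,\\
h=\tfrac16-\max\big\{\delta(p)-\min\{a^-,b^-\},\;\delta(q)-\min\{a^+,b^+\}\big\},\\
\Delta_a=g\star a-h\star b,\qquad \Delta_b=g\star b+h\star a.
\end{gather*}
The three equations are
\begin{align}
(p,q)&=\big[a^+\!\star(u,u)+b^+\!\star(u,S(u))+a^-\!\star(P(v),v)+b^-\!\star(v,v)\big]_0^1,\label{eq:reg}\\
a&=\big[a+\Delta_a\big]_{-2}^{2},\label{eq:a}\\
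b&=\big[\max\{b+\Delta_b,\;4-18\|(p,q)\|\}\big]_{-2}^{2}.\label{eq:b}
\end{align}

The idea is as follows. Suppose that $S(w)=w'$ and $P(w')=w$. As the clock visits the four corners of the diamond $g=0$, equation~\eqref{eq:reg} lets the registers pass through $(w,w)$, $(w,w')$, $(w,w')$ and $(w',w')$. One turn is thus one step along the line. The maximum in $h$ measures how far the registers are from Boolean, with an allowance for the one being overwritten, so $h=\frac16$ throughout such a step. With ordinary products we would have $\Delta_a+\mathrm{i}\Delta_b=(g+\mathrm{i}h)(a+\mathrm{i}b)$. The clock can therefore rest only at the origin or where $g=h=0$, and the latter requires a step to fail. The second entry of the maximum in~\eqref{eq:b} removes two unwanted resting points: the origin, and the failure at the known source $0$.

\begin{lemma}\label{lem:eol}
In every solution of \eqref{eq:reg}--\eqref{eq:b}, the vectors $u$ and $v$ are Boolean and one of them is an end.
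\end{lemma}

\begin{proof}
\emph{Step 1: $\Delta_a=0$.}
At least one of the two minima in $h$ is zero, and $0\le\delta\le\frac12$, so $|h|\le\frac13$. If $|a|=2$, then $g\le-1$, so $g\star a$ has the sign of $-a$ and absolute value at least $1$. Then $\Delta_a$ also has the sign of $-a$, contrary to~\eqref{eq:a}. Hence $|a|<2$, and~\eqref{eq:a} gives $\Delta_a=0$. It follows that
\begin{equation}\label{eq:sign}
\operatorname{sgn}(ga)=\operatorname{sgn}(hb),\qquad\text{and so}\qquad (gb)(ha)=(ga)(hb)\ge0.
\end{equation}
In particular, if one of the two terms of $\Delta_b$ is positive, the other is not negative.

\smallskip\noindent
\emph{Step 2: $\|(p,q)\|>\frac13$.}
Suppose not. Then $u=v=0$, and since $P(0)=0$, equation~\eqref{eq:reg} gives $p=0$ and $q=\min\{b^+,1\}\,S(0)$. As $S(0)\neq0$, we have $\|(p,q)\|=\delta(q)=b^+\le\frac13$. Since $b<2$, equation~\eqref{eq:b} gives
\[
\Delta_b\le0\qquad\text{and}\qquad b\ge4-18b^+.
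\]
The first inequality and~\eqref{eq:sign} imply $gb\le0$ and $ha\le0$. The second forces $b>\frac16$. Thus $g\le0$, so $|a|\ge1-b>b$. Now $h=\frac16-b+\min\{a^+,b\}$ equals $\frac16$ if $a>0$, and equals $\frac16-b<0$ if $a<0$. Either way $ha>0$, a contradiction.

\smallskip\noindent
\emph{Step 3: $g=h=0$.}
By Step~2, $4-18\|(p,q)\|<-2$, so~\eqref{eq:b} reads $b=[b+\Delta_b]_{-2}^2$. The argument of Step~1, applied to $b$, gives $\Delta_b=0$. By~\eqref{eq:sign}, first $gb=ha=0$, and then $ga=hb=0$. Moreover $(a,b)\neq(0,0)$, since otherwise~\eqref{eq:reg} would give $(p,q)=0$. Hence $g=h=0$.

\smallskip\noindent
\emph{Step 4: finding the end.}
As $g=0$, the weights $a^+,b^+,a^-,b^-$ in~\eqref{eq:reg} sum to $1$.

Suppose that $a,b\ge0$. Then $h=0$ gives $\delta(p)\le\frac16$, so $u$ is Boolean, and~\eqref{eq:reg} reads $p=u$, $q=au+bS(u)$. Hence $\delta(p)=0$ and $\delta(q)\le\min\{a,b\}$, so $h=\frac16$, a contradiction. Likewise, if $a,b\le0$, then $v$ is Boolean, $q=v$ and $p=|a|P(v)+|b|v$, and again $h=\frac16$.

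So $ab<0$, and both minima in $h$ vanish. Therefore $(u,v)$ is Boolean and $\|(p,q)-(u,v)\|=\frac16$. By~\eqref{eq:reg}, $(p,q)$ is a convex combination of two Boolean vectors:
\[
(u,u)\text{ and }(v,v)\ \text{ if }a>0,\qquad (u,S(u))\text{ and }(P(v),v)\ \text{ if }a<0.
\]
One of them has weight at least $\frac12$. It lies within $\frac12+\frac16<1$ of $(u,v)$, and so equals $(u,v)$. The other does not, because $(p,q)\neq(u,v)$. This is impossible for $(u,u)$ and $(v,v)$, each of which equals $(u,v)$ just when $u=v$. Hence exactly one of $S(u)=v$ and $P(v)=u$ holds.

If it is the first, then $P(S(u))\neq u$. If it is the second, then $S(P(v))\neq v$, and $v\neq0$, since $v=0$ would give $u=P(0)=0$, contrary to Step~2.\qed
\end{proof}

For example, take the line $0\to1$, so that $d=1$, $S\equiv1$ and $P\equiv0$. Then $(p,q)=(\frac56,1)$ and $(a,b)=(-\frac16,\frac56)$ solve the system, and $u=1$ is the end.

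\section{Complexity of exact equilibria under altruism or spite}

We now turn equations of this kind into a game. It has one strategy for each variable and one for the constant $1$. Column's payoff matrix is the identity $I$.

\begin{lemma}\label{lem:game}
Given a linear circuit for $f:\mathbb{R}^m\to\mathbb{R}^m$, we can construct in polynomial time a square matrix $A$ such that every NE of $(A,I)$ yields, in polynomial time, a solution of $z=[f(z)]_0^1$.
\end{lemma}

\begin{proof}
Let the circuit have variables $z_1,\dots,z_M$ and outputs $f_1,\dots,f_m$. To the equations of its gates add
\[
z_{M+i}=(1-f_i)^+\qquad\text{and}\qquad z_i=(1-z_{M+i})^+\qquad(1\le i\le m).
\]
Since $(1-(1-t)^+)^+=[t]_0^1$, it suffices to solve the resulting system. With $N=M+m$ and $z_0=1$, it has the form
\begin{equation}\label{eq:sys}
z_k=\Big(\sum_{j=0}^Nc_{kj}z_j\Big)^+\quad(1\le k\le N),\qquad\text{where }c_{kj}\le0\text{ for }j\ge k.
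\end{equation}
Define $A$, with rows and columns $0,\dots,N$, by
\[
(Ay)_0=0,\qquad (Ay)_k=\sum_{j=0}^Nc_{kj}y_j-y_k\quad(1\le k\le N).
\]
In an NE $(x,y)$ of $(A,I)$, the best response conditions of Column and Row give
\[
y_k>0\ \Longrightarrow\ x_k=\max_jx_j>0\ \Longrightarrow\ (Ay)_k=\max_j(Ay)_j\ge0.
\]
Take the least $k$ with $y_k>0$. If $k\ge1$, the sign condition in~\eqref{eq:sys} gives $(Ay)_k\le-y_k<0$, a contradiction. So $y_0>0$, and $\max_j(Ay)_j=(Ay)_0=0$. Thus $z=y/y_0\ge0$ satisfies $z_k\ge\sum_jc_{kj}z_j$ for all $k\ge1$, with equality whenever $z_k>0$. This is~\eqref{eq:sys}.\qed
\end{proof}

The main theorem follows. The multipliers may be fixed or part of the input.

\begin{theorem}\label{thm:main}
Let $\lambda_R,\lambda_C\in[-1,1]$ be rational with $\lambda_R\lambda_C\neq1$. Given $R,C\in[0,1]^{n\times n}$, computing an exact NE of $G'$ is PPAD-complete. In particular, this holds for all rational $\lambda_R,\lambda_C\in(-1,1)$.
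\end{theorem}

\begin{proof}
The problem is in PPAD because $G'$ is a rational bimatrix game.

For hardness, take an End-of-Line instance. After rescaling $a$ and $b$ from $[-2,2]$ to $[0,1]$, equations \eqref{eq:reg}--\eqref{eq:b} have the form $z=[f(z)]_0^1$, and they describe a linear circuit for $f$ with $O(d+|S|+|P|)$ gates. Let $A$ be its matrix from Lemma~\ref{lem:game}. By Lemma~\ref{lem:eol}, every NE of $(A,I)$ yields an end.

Following~\cite{FBAC25}, set $R=A-\lambda_RI$ and $C=I-\lambda_CA$. Then
\[
G'=(1-\lambda_R\lambda_C)\,(A,I),
\]
which has the same equilibria as $(A,I)$ because $1-\lambda_R\lambda_C>0$. Finally, bring the entries of $R$ and $C$ into $[0,1]$ by applying $t\mapsto(t+K)/(2K)$ to all of them, where $K=1+\max_{i,j}|A_{ij}|$. This divides each matrix of $G'$ by $2K$ and adds a constant to it, so the equilibria do not change.\qed
\end{proof}

Note that the theorem includes the case $\lambda_R\lambda_C=-1$, which is left open in a footnote of~\cite{FBAC25}. No new idea is needed for that case, since their substitution already handles it.

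\section{Regret near extreme altruism or spite}

Two pairs of multipliers remain, $(1,1)$ and $(-1,-1)$. Both are easy, and good approximate equilibria can be found near them~\cite[Theorems~2 and~3]{FBAC25}. For completeness, we derive these facts together by the standard perturbation argument (see, e.g.,~\cite{COP13}). Regret is measured in $G'$ without rescaling.

\begin{proposition}
Let $R,C\in[0,1]^{n\times n}$ and $s\in\{-1,1\}$. An $\varepsilon$-NE of $G'$ with $\varepsilon=\max\{|\lambda_R-s|,|\lambda_C-s|\}$ can be found in polynomial time.
\end{proposition}

\begin{proof}
Find an NE of $(R+sC,\,C+sR)$. For $s=1$, take a largest entry of $R+C$. For $s=-1$, solve the zero-sum game by linear programming. Row's matrix in $G'$ is $(R+sC)+(\lambda_R-s)C$. A deviation gains her nothing in the first term and at most $|\lambda_R-s|$ in the second. The same argument applies to Column.\qed
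\end{proof}

For $\lambda_R=\lambda_C=\lambda$ this gives regret at most $1-|\lambda|$. If $\lambda>0$, the profile also maximizes the welfare of $G'$, which is given by the matrix $(1+\lambda)(R+C)$.

\section{Related Work}

The model of altruism goes back at least to De Marco and Morgan~\cite{MM08}. Multipliers of both signs appear in the work of Powers, Smyrnakis and Tembine~\cite{PST17}. Theorem~\ref{thm:main} for multipliers in $(-1,1)$ is due to Fasoulakis et al.~\cite{FBAC25}. Its selfish case is due to Chen, Deng and Teng~\cite{CDT09}, who built on Daskalakis, Goldberg and Papadimitriou~\cite{DGP09}.

The closest proof to ours is that of Mehta~\cite{Mehta14}, which also treats exact equilibria. She passes from the linear circuits of Etessami and Yannakakis~\cite{EY10} to games through linear complementarity, using the triangular structure of a circuit. Lemma~\ref{lem:game} is a variant of that step, phrased with the imitation games of McLennan and Tourky~\cite{MT10}, and we claim no new idea in it. To obtain hard circuits, Mehta starts from the two-dimensional discrete Brouwer problem. Its hardness is a separate theorem of Chen and Deng~\cite{CD09}, proved by routing the End-of-Line graph in a planar grid, removing crossings and colouring the grid. She then extracts binary digits from real coordinates, and averages over several sample points to absorb the failures of extraction. Lemma~\ref{lem:eol} replaces all of these steps, including the theorem of Chen and Deng.

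Another route is through the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM22}. It starts from the hardness of a high-dimensional Sperner problem, purifies and sorts many copies of a circuit's values, and leads to polymatrix games, which must still be simulated by two players. The recent reduction of Ghosh, Goldberg and Hollender~\cite{GGH26} goes through a planar Brouwer problem, a snake embedding, generalized circuits and polymatrix games. These longer proofs give more than ours, namely inapproximability and, in~\cite{GGH26}, a bijection between solutions.

Two ideas behind Lemma~\ref{lem:eol} come from earlier work. Rubinstein~\cite{Rub14} embeds lines in a hypercube using two registers that alternately compute and copy. Moving forward on a path and backward at some distance from it, as the sign of $h$ prescribes, goes back to Hirsch, Papadimitriou and Vavakis~\cite{HPV89}. What we add is the planar clock, which gives the whole map in closed form. In Step~4, a register is either close to Boolean or read with weight zero, so there are no decoding failures to correct.

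\section{Conclusions and future work}

We derived the PPAD-hardness of exact equilibria under altruism and spite directly from End-of-Line, for all rational multipliers in $[-1,1]$ other than the two easy pairs. Setting both multipliers to zero gives a short proof of the hardness of exact equilibria in ordinary bimatrix games.

Our argument does not establish hardness for inverse-polynomial regret, because Lemma~\ref{lem:game} divides by $y_0$ and we do not control how errors propagate through the circuit. It would be interesting to find an equally short proof of that stronger statement, and to see whether the clock simplifies other PPAD-hardness proofs.

\end{document}
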